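# The Approximability Threshold of Counterfactual Explanation on Multidimensional Kolmogorov-Smirnov Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

When a test set fails the Kolmogorov-Smirnov (KS) test against a reference set, a counterfactual explanation is a smallest set of test points whose removal makes the test pass. Cong, Chu, Yang and Pei compute such explanations exactly for univariate data and leave multidimensional data open. We determine, up to constant factors, how well the multidimensional problem can be solved in polynomial time.

For two samples of size $m$, the optimal additive error in the explanation size is $\Theta(\sqrt m\log^{d-1/2}m)$ for the orthant KS test in every fixed dimension $d\ge2$. For the coordinatewise KS test, it is zero when $d\le2$ and $\Theta(\sqrt m\log m)$ for every fixed $d\ge3$. The lower bounds assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and they hold even when an explanation of size $m^{0.01}$ exists. The matching algorithm always reverses the failed test, and the user's preference order ranks its output at least as high as every exact explanation.

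## 1 Introduction

The KS test is a standard way to decide whether a test set $T$ has drifted away from a reference set $R$. A rejection does not say which points are responsible. Cong, Chu, Yang and Pei [7] proposed to answer this question with a smallest subset of $T$ whose removal reverses the outcome. Among all such subsets, their algorithm MOCHE finds the one that best agrees with a user's preference list. MOCHE handles real numbers only, and its authors name multidimensional data as the next problem.

**Example 1 (Motivation).** An engineer monitors the age, income and loan amount of credit applicants, with one KS test per feature. This month, the tests on age and income fail. She can explain the two failures separately, but the union of the two explanations may be much larger than necessary. It may also fail to clear the alarm, because removing applicants to repair one feature changes the other two. She needs one subset that works for all features together.

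We study two multidimensional KS tests. The *marginal test* of Example 1 is used for detecting dataset shift [18]. The *orthant test* of Peacock [17] compares joint distributions. Table 1 gives our main result.

| Test | Dimension | Optimal additive error in polynomial time |
|---|---|---|
| Marginal | $d\le2$ | $0$ |
| Marginal | fixed $d\ge3$ | $\Theta(\sqrt m\,\log m)$ |
| Orthant | fixed $d\ge2$ | $\Theta(\sqrt m\,\log^{d-1/2}m)$ |

*Table 1: Approximability of the explanation size when $|R|=|T|=m$, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$ (Proposition 1 and Theorems 1 and 2).*

Both factors in these bounds have a simple origin. Rounding a fractional explanation creates a counting error, which is the discrepancy of the sets that the test examines. This is the logarithmic factor. A smaller test set faces a more lenient threshold, and removing about $\sqrt m$ further points buys one unit of counting error. This is the factor $\sqrt m$.

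The main work is to show that no efficient algorithm can avoid paying the product of the two. We first encode an NP-complete problem in the very small explanations. We then add a *barrier*, a region in which $R$ and $T$ are identical. A very small explanation can ignore the barrier. A larger one changes the normalization of the empirical distribution, so it must also thin the barrier evenly. A discrepancy lower bound makes this impossible until the number of removed points reaches the value in Table 1.

## 2 Related Work

We know of no earlier approximation guarantee or hardness result for explanations on multidimensional KS tests. The closest work is MOCHE [7], from which we take the definitions of explanation and comprehensibility. Removing a few points to overturn a conclusion is also studied in robustness auditing, mainly for regression [3, 14].

Multidimensional KS statistics and their computation are treated in [8, 10, 17]. Smirnov and Vershynin [21] discard points to reduce the orthant distance between two random samples from the same distribution. Our samples are arbitrary, and the benchmark is the best removal for the given input.

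In covariate balancing, selecting a best-balanced subsample is a network flow problem for two covariates and is NP-hard for three [9, 19]. The boundary between $d=2$ and $d=3$ for the exact marginal problem is the same phenomenon. Hardness is also known for star discrepancy subset selection when the dimension is part of the input [5], and for the discrepancy of general set systems [4]. These results do not give an approximation threshold in fixed dimension.

Our tools come from discrepancy theory. A fixed number of permutations has discrepancy $O(\log m)$ [2], and three permutations can attain this order [15]. For axis-parallel boxes, Nikolov [16] proved the upper bound $O(\log^{d-1/2}m)$. Recent preprints give matching lower bounds [12, 23, 24] and an efficient algorithm [1, 24]. Our sharp bounds for the orthant test depend on these preprints through Facts 1 and 2 below. A discrepancy lower bound by itself only limits rounding. The barrier turns it into a limit on every polynomial-time algorithm.

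## 3 Problem Formulation and Analysis

In this section, we define the two tests and then their explanations.

### 3.1 Multidimensional KS Tests

Let $R$ and $T$ be multisets in $\mathbb R^d$, with $n=|R|$ and $m=|T|\ge2$. Test points with equal values remain distinct items. We identify a multiset with its counting measure, so $R(A)$ is the number of reference points in $A$. Likewise, $y(A)$ is the total weight in $A$ of a weight vector $y$. We write $\delta_x$ for a unit mass at $x$, $\mathbf 1$ for $(1,\dots,1)$, and $[q]$ for $\{1,\dots,q\}$.

A test is specified by a family of sets, called *ranges*. We attach an exponent $\gamma$ to each test.

- The ranges of the **marginal test** are the half-spaces $\{x:x_r\le t\}$, for $r\in[d]$ and $t\in\mathbb R$. Here $\gamma=1$.
- The ranges of the **orthant test**, for $d\ge2$, are the products $I_1\times\dots\times I_d$ in which each $I_r$ is $(-\infty,z_r]$ or $(z_r,\infty)$. We call $z$ the *apex* and write $A_z=\prod_r(-\infty,z_r]$ for the lower orthant. Here $\gamma=d-1/2$.

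Fix a critical value $c\ge1$ with $c^2$ rational. For example, the univariate test at level $0.05$ uses $c\approx1.36$. Define
$$\tau(w)=c\sqrt{\frac1w+\frac1n},\qquad \Lambda(w)=w\,\tau(w).$$
The function $\tau$ is decreasing and $\Lambda$ is increasing. A nonempty $K\subseteq T$ of size $w$ *passes* if $|K(A)/w-R(A)/n|\le\tau(w)$ for every range $A$. Equivalently,
$$\Big|K(A)-\frac wn R(A)\Big|\le\Lambda(w)\quad\text{for every range }A.\tag{1}$$
Throughout, $d$ and $c$ are fixed, and implied constants may depend on them.

### 3.2 Counterfactual Explanations

**Definition 1 (following [7]).** Suppose that $T$ does not pass. A subset $S\subset T$ is *qualified* if $T\setminus S$ passes. An *explanation* is a qualified subset of minimum size, and $k$ denotes that size.

A *preference list* $L$ is a total order on $T$. We write $S\preceq S'$ if $S=S'$ or if the first point of $L$ on which the two sets differ belongs to $S$. For sets of equal size, this is the lexicographical order of [7].

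**Definition 2.** The *most comprehensible explanation* $\mathcal I^*$ is the least explanation under $\preceq$.

Since $\tau(1)>1$, every single test point passes, so an explanation exists. Since $\preceq$ is a total order, $\mathcal I^*$ is unique.

## 4 Generating Near-Minimum Explanations

In this section, we relax the problem to a family of linear programs. We then convert a fractional solution into a set that passes at the original critical value.

### 4.1 A Linear Relaxation

For $w\in[m]$, let $\mathcal P_w$ be the polytope of vectors $y\in[0,1]^T$ of total weight $w$ that satisfy
$$\Big\lceil \frac wnR(A)-\Lambda(w)\Big\rceil\le y(A)\le\Big\lfloor \frac wnR(A)+\Lambda(w)\Big\rfloor\quad\text{for every range }A.$$
There are $O((m+n)^d)$ distinct constraints. By (1), the integer points of $\mathcal P_w$ are exactly the indicator vectors $1_K$ of the passing sets of size $w$.

We list coordinates in the order $L$ and compare vectors lexicographically. Then $S\preceq S'$ if and only if $1_{T\setminus S}\le_{\rm lex}1_{T\setminus S'}$. The lexicographic minimum of a nonempty $\mathcal P_w$ is a vertex, and it can be found by solving $m$ linear programs. Let $\bar w$ be the largest $w$ with $\mathcal P_w\ne\emptyset$.

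**Proposition 1.** *For the marginal test with $d\le2$, $\mathcal I^*$ can be computed in polynomial time.*

*Proof.* The ranges form at most two chains under inclusion. The incidence matrix of a union of two laminar families is totally unimodular [20, Chapter 41]. All bounds defining $\mathcal P_w$ are integers, so all its vertices are integral. Hence $k=m-\bar w$, and the lexicographic minimum of $\mathcal P_{\bar w}$ is $1_{T\setminus\mathcal I^*}$. ∎

### 4.2 Rounding a Fractional Solution

**Fact 1.** *For either test, any collection of at most $m$ points can be given signs $\pm1$ so that the signed count of every range is $O(\log^\gamma m)$ in absolute value. The signs can be found in polynomial time for the marginal test, and in expected polynomial time for the orthant test.*

The marginal case is due to Bohus [2]. The orthant case is [24, Proposition 8.2], which combines Nikolov's argument [16] with Aden-Ali's algorithm [1]. It is stated for lower orthants, and on a finite set every orthant is a signed sum of at most $2^d$ lower orthants. The bound can be checked after each run, and a failed run repeated. In both cases, ties between coordinates may be broken arbitrarily.

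The next lemma is the rounding method of Lovász, Spencer and Vesztergombi [13].

**Lemma 1.** *There is an integer $E=O(\log^\gamma m)$ with the following property. Given a rational $y\in[0,1]^T$ and a point $t\in T$, we can efficiently find $K\subseteq T$ such that $|K(A)-y(A)|\le E$ for every range $A$. The set $K$ omits $t$ and every point of weight zero.*

*Proof.* Set $y_t=0$, and then truncate every weight to $\lceil\log_2m\rceil$ binary digits. Each of these steps changes $y(A)$ by at most $1$.

For $j=\lceil\log_2m\rceil,\dots,1$, apply Fact 1 to the points whose weight is an odd multiple of $2^{-j}$. Add $2^{-j}$ times its sign to each such weight. The weights stay in $[0,1]$ and become multiples of $2^{-j+1}$, and zeros never change. The final vector is integral, and the total error is $2+\sum_j2^{-j}O(\log^\gamma m)$. ∎

The rounded set may fail the test. We prevent this by shrinking $y$ first, which preserves its normalized distribution and raises the threshold. Put
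$$U=\big\lceil\sqrt{m+m^2/n}\,\big\rceil,\qquad \Delta=20EU.$$

**Lemma 2.** *Given a rational $y\in\mathcal P_w$, we can efficiently find a passing set $K$ with $|K|\ge w-\Delta$ and $1_K\le_{\rm lex}y$.*

*Proof.* If $y$ is integral, take its support. If $w\le\Delta$, take the last point of $L$ alone. Its indicator vector is lexicographically least among all vectors in $[0,1]^T$ of total weight at least $1$.

Otherwise, let $t$ be the first point with $0<y_t<1$. Put $w'=w-9EU$ and $y'=(w'/w)y$, and apply Lemma 1 to $y'$ and $t$. Before $t$, we have $1_K\le y$ in every coordinate, and at $t$ the inequality is strict. Thus $1_K\le_{\rm lex}y$.

Let $v=|K|$. Some range contains all of $T$, so $|v-w'|\le E$. Hence
$$w/2\le w-10EU\le v\le w-8EU.$$
Since $y(A)/w=y'(A)/w'$, every range $A$ satisfies
$$\Big|\frac{K(A)}v-\frac{y(A)}w\Big|\le\frac{|K(A)-y'(A)|}{v}+\frac{y'(A)}{w'}\cdot\frac{|w'-v|}{v}\le\frac{2E}v.$$
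Moreover, $\tau(v)\le2\tau(w)$ and $\Lambda(w)\le cU$, so
$$\tau(v)-\tau(w)=\frac{c^2(w-v)}{vw\,(\tau(v)+\tau(w))}\ge\frac{8c^2EU}{3v\Lambda(w)}\ge\frac{2E}v.$$
Therefore $|K(A)/v-R(A)/n|\le\tau(w)+2E/v\le\tau(v)$, and $K$ passes. ∎

### 4.3 The Algorithm

**Algorithm 1.**

1. Compute $\bar w$.
2. Find the lexicographic minimum $y$ of the union of all $\mathcal P_w$ with $w\ge\bar w-\Delta$.
3. Apply Lemma 2 to $y$ to obtain $K$, and return $S=T\setminus K$.

**Theorem 1.** *For either test, Algorithm 1 returns a qualified subset $S$ with $S\preceq\mathcal I^*$ and*
$$|S|\le k+O\Big(\sqrt{m+m^2/n}\;\log^\gamma m\Big).$$
*It runs in polynomial time for the marginal test and in expected polynomial time for the orthant test.*

*Proof.* (Size) Since $1_{T\setminus\mathcal I^*}\in\mathcal P_{m-k}$, we have $m-k\le\bar w$. By Lemma 2, $K$ passes and $|K|\ge\bar w-2\Delta$. Hence $|S|\le k+2\Delta$.

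(Comprehensibility) Applying Lemma 2 to a vertex of $\mathcal P_{\bar w}$ shows that $m-k\ge\bar w-\Delta$. Step 2 therefore includes $\mathcal P_{m-k}$, and $1_K\le_{\rm lex}y\le_{\rm lex}1_{T\setminus\mathcal I^*}$.

(Time) The algorithm solves $O(m^2)$ linear programs of polynomial size and uses Fact 1 $O(\log m)$ times. ∎

## 5 Hardness of Estimating Explanation Size

In this section, we show that the error in Theorem 1 is optimal for $n=m$. We consider the marginal test with $d\ge3$ and the orthant test with $d\ge2$. We first find point sets that cannot be thinned evenly. Next, we build the instance and force the test to measure selected counts accurately. Last, we prove the gap in explanation size.

### 5.1 Rigid Sets

**Definition 3.** A set $P\subseteq[N]^d$ with $|P|\le N$ is *$(\varepsilon,\xi)$-rigid* if, for every $u:P\to\mathbb Z_{\ge0}$, some range $A$ satisfies
$$\Big|\sum_{v\in P\cap A}(u_v-\varepsilon)\Big|\ge\xi.$$

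Later, $u_v$ will be the number of removed copies of $v$. It can exceed $1$, so a lower bound for two-colorings is not enough.

For the marginal test, we use the permutations of Newman, Neiman and Nikolov [15]. The proof below is a compact form of their induction.

**Lemma 3.** *For the marginal test with $d\ge3$, and for $N$ a power of $3$, a $(\frac12,\frac1{10}\log_3N)$-rigid set can be constructed in time polynomial in $N$.*

*Proof.* Take the complete ternary tree with $N$ leaves, and index the children of each node by $\mathbb Z_3$. For $o\in\mathbb Z_3$, order the leaves by visiting the children of every node in the order $o,o+1,o+2$. Each leaf gives a point of $P$ whose first three coordinates are its three ranks. Any other coordinates are $1$.

Give leaf $v$ the odd weight $2u_v-1$. For a node, let $\sigma$ be the total weight below it, which is odd. Let $M$ be the sum, over the three orders, of the largest prefix sum of the leaves below it, allowing the empty prefix. We claim that at height $t$,
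$$2M-3\sigma+|\sigma|\ge2t+4.\tag{2}$$
At a leaf, the left side equals $4|\sigma|\ge4$.

Now let the children of a node have values $\sigma_j$ and $M_j$. In the three orders, child $j$ is preceded by no child, by child $j-1$, and by both other children. Thus $M\ge M_j+2\sigma_{j-1}+\sigma_{j+1}$. The left side of (2) therefore exceeds its value at child $j$ by at least
$$\sigma_{j-1}-\sigma_{j+1}+|\sigma|-|\sigma_j|=
\begin{cases}2\min(\sigma_{j-1},\ \sigma_{j-1}+\sigma_j)&\text{if }\sigma>0,\\ 2\min(-\sigma_{j+1},\ -\sigma_{j+1}-\sigma_j)&\text{if }\sigma<0.\end{cases}$$
A cyclic sequence with positive sum has a rotation whose partial sums are all positive. Apply this to $(\sigma_0,\sigma_1,\sigma_2)$ if $\sigma>0$, and to its negated reversal if $\sigma<0$. We obtain a $j$ for which the increase is at least $2$, which proves (2).

If all prefix sums at the root have absolute value at most $D$, the left side of (2) is at most $10D$. Hence $D\ge\frac15\log_3N$. Halving the weights proves the lemma. ∎

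For orthants, we use the fact that the discrepancy of random points survives a few deletions.

**Fact 2 (Lei [12, Theorem 1.1], in the form reported in [24, Section 1.1]).** *For every $d\ge2$, there are $\kappa>0$ and $0<\zeta<1$ such that a set $X$ of $N$ independent uniform points in $[0,1]^d$ has the following property with probability $1-o(1)$. For every $\chi:X\to\{-1,0,1\}$ with at most $\zeta N$ zeros, some orthant $A$ has $|\chi(A)|\ge\kappa\log^{d-1/2}N$.*

Boxes and orthants are interchangeable here, up to a factor $2^d$ in $\kappa$. For $d=2$, Fact 2 also follows from Wei's theorem [23, Theorem 1.1] by a union bound over subsets. We derive rigidity from it by the pigeonhole argument of the partial coloring method [22].

**Lemma 4.** *For the orthant test, there is a constant $0<\varepsilon\le\frac12$ for which we can sample, in time polynomial in $N$, a set that is $(\varepsilon,\Omega(\log^{d-1/2}N))$-rigid with probability $1-o(1)$.*

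*Proof.* Take $X$ as in Fact 2 and replace its coordinates by their ranks. This amounts to sampling $d$ random permutations. Assume that $X$ has the stated property, and let $P$ be a uniformly random subset of $X$.

Let $\mathrm{Ent}$ denote binary entropy. Choose $\varepsilon$ so small that
$$2\,\mathrm{Ent}(\varepsilon)+\mathrm{Ent}\big(\tfrac12-\tfrac\zeta4\big)<1,$$
and put $\xi=\frac12\varepsilon\kappa\log^{d-1/2}N$.

If $P$ is not $(\varepsilon,\xi)$-rigid, it has a *witness* $u:X\to\mathbb Z_{\ge0}$ with $|u(A)-\varepsilon P(A)|<\xi$ for every orthant $A$. For large $N$, a witness has total weight at most $\varepsilon N+\xi\le2\varepsilon N$. The number of possible witnesses is therefore at most
$$\binom{N+\lfloor2\varepsilon N\rfloor}{\lfloor2\varepsilon N\rfloor}\le2^{2N\,\mathrm{Ent}(\varepsilon)}.$$

Suppose that $P$ and $P'$ share a witness. Then $\chi=1_P-1_{P'}$ satisfies $|\chi(A)|<2\xi/\varepsilon$ for every orthant. By Fact 2, $P$ and $P'$ differ on fewer than $(1-\zeta)N$ points.

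Kleitman's theorem [11] states that a subset of $\{0,1\}^N$ of Hamming diameter at most $2t<N$ has at most $\sum_{i\le t}\binom Ni$ elements. So, for large $N$, one witness serves at most $2^{N\,\mathrm{Ent}(1/2-\zeta/4)}$ subsets. By the choice of $\varepsilon$, only $o(2^N)$ subsets of $X$ have a witness. ∎

### 5.2 Constructing the Instance

A *line* of $[q]^3$ is a set of $q$ triples obtained by fixing two of the three entries. A *Latin square* is a subset of $[q]^3$ that meets every line exactly once. Given a partially filled $q\times q$ array, call $(i,j,l)$ *allowed* if cell $(i,j)$ is empty or holds the symbol $l$. A *completion* is a Latin square of allowed triples.

Deciding whether a completion exists is NP-complete [6]. We may assume that $q\ge2$ and that some cell is empty. Let $C_0=\{(i,j,l):l\equiv i+j \pmod q\}$. This is a Latin square, though not necessarily a completion.

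Fix an integer $b\ge9$ and put $s=q+1$. Let $N$ be the least power of $3$ that exceeds both $s^3$ and a sufficiently large constant. Put
$$B=N^b,\qquad Q=(N^4+1)N.$$
Let $P\subseteq[N]^d$ have at most $N$ points. The instance has four parts.

**The square.** Embed the triples by
$$\iota(i,j,l)=\begin{cases}(is+l,\ js+l,\ is+j,\ 1,\dots,1)&\text{for the marginal test,}\\ (is+l,\ js+l,\ 1,\dots,1)&\text{for the orthant test.}\end{cases}$$
This map is injective, and all coordinates lie in $[s^2-1]$. Put the images of the allowed triples into $T$, and put $\iota(C_0)$ into $R$.

**The barrier.** For each $\nu\in[N^4]$, put $M_\nu=\nu B/N^2$ copies of every point of $P+\nu N\mathbf 1$ into both $T$ and $R$. All coordinates of these points are integers in $(N,Q]$.

**The frame.** Section 5.3 constructs an integer-valued signed measure $\varphi=\varphi^+-\varphi^-$ and a number $a\in\{1,d\}$. Each of $\varphi^+$ and $\varphi^-$ has the same total mass, which is $O(N^5)$. Every atom of $\varphi$ has a non-integer coordinate. Add $B\varphi^+$ to $T$ and $B\varphi^-$ to $R$.

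**The padding.** Let $\theta=2^{-d-4}$ and $m=\lceil(aB+\theta)^2/(2c^2)\rceil$. The first three parts use $O(N^7B)=o(m)$ points. Add copies of $p=-\mathbf 1$ to each set until $|R|=|T|=m$.

The instance has polynomial size. Since $\Lambda(m)=c\sqrt{2m}$, we have
$$m=\Theta(B^2),\qquad aB+\theta\le\Lambda(m)\le aB+2\theta.\tag{3}$$

### 5.3 Pinning Ranges with a Frame

The test tolerates counting errors of about $aB$, which would hide both the square and the discrepancy of the barrier. The frame uses up this tolerance on selected ranges.

**Example 2.** On the real line, suppose that the tolerance in (1) is exactly $B$ and that $w=n$. Place $B$ test points at $0.1$, $2B$ reference points at $0.2$, and $B$ test points at $0.3$. The difference of the cumulative counts falls by $2B$ at $0.2$. It must stay in $[-B,B]$, so it must equal $B$ just before the fall. The inequality has become an equation.

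The *sites* of the instance are the points of $\iota([q]^3)$, the barrier points, the atoms of $\varphi$, and $p$.

**Definition 4.** A range $A$ is *pinned* if there is a range $A'\supseteq A$ such that $\varphi(A)=a$, $\varphi(A')=-a$, and every site in $A'\setminus A$ is a negative atom of $\varphi$. A set of sites is *measured* if its indicator function on the sites is a sum, with signs $\pm1$, of at most $2^d$ indicators of pinned ranges.

**Lemma 5.** *For either test, a frame with the following properties can be constructed in polynomial time.*

1. *Every range $A$ has $|\varphi(A)|\le a$. If equality holds, then $\iota^{-1}(A)$ is a union of parallel lines.*
2. *For every range $A$ and every $\nu\in[N^4]$, the set $(P\cap A)+\nu N\mathbf 1$ is measured.*
3. *For every line $\ell$, there are sets of atoms $Y\subseteq Y'$, possibly empty, such that $Y'$ and $\iota(\ell)\cup Y$ are measured and $\varphi^+(Y')=O(N)$.*

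*Proof.* For a finite set $Z\subset\mathbb R$ whose elements are at least $1$ apart, let
$$\psi_Z=\sum_{g\in Z}(\delta_g-2\delta_{g+0.1}+\delta_{g+0.2}).$$
This measure has total mass zero. Its distribution function $F_Z$ equals $1$ on each $[g,g+0.1)$, equals $-1$ on each $[g+0.1,g+0.2)$, and vanishes elsewhere.

**(Marginal test)** Let $a=1$ and $G=\{t+0.1:t=0,\dots,Q\}$. For $r\in[d]$, map $x\in\mathbb R$ to the point whose $r$-th coordinate is $x$ and whose other coordinates are $x+r(Q+1)$. Let $\varphi_r$ be the image of $\psi_G$ under this map, and let $\varphi=\sum_r\varphi_r$.

In each coordinate, the $d$ measures $\varphi_r$ occupy disjoint intervals. Hence $\varphi(A)\in\{-1,0,1\}$ for every range $A$. By the definition of $\iota$, the preimage of every range is a union of parallel lines. This proves property 1.

For $g\in G$ and $r'\ne r$, the ranges $\{x_r\le g\}$ and $\{x_{r'}\le g+r(Q+1)\}$ are pinned, with $A'$ obtained by raising the threshold by $0.1$. For $g<g'$ in $G$, consider the slabs
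$$\{g<x_r\le g'\}\quad\text{and}\quad\{g<x_{r'}-r(Q+1)\le g'\}.$$
They contain the same atoms, and the second contains no other site. So the square and barrier sites in the first slab form a measured set, using four pinned ranges. Each $\iota(\ell)$ and each nonempty set in property 2 has this form. Properties 2 and 3 follow, with $Y=Y'=\emptyset$.

**(Orthant test)** Let $a=d$ and
$$G=\{is+0.1:i=0,\dots,s\}\cup\{t+0.1:t=N,\dots,Q\},$$
$$H=\{t+0.5:t=0,\dots,s^2-1\}.$$
We use two kinds of product measures.

- For $r\in[d]$, the measure $\Phi_r$ has the factor $\psi_G$ in coordinate $r$ and the factor $\delta_0-\delta_{Q+1}$ in every other coordinate.
- For $r\in\{1,2\}$, the measure $\Psi_r$ has the factor $\psi_H$ in coordinate $r$ and the factor $\delta_{s^2+1}-\delta_{s^2+2}$ in every other coordinate.

Set
$$\varphi=\sum_{r=1}^d\Phi_r+d\,(\Psi_1+\Psi_2).$$
An atom of $\Phi_r$ or $\Psi_r$ has exactly one non-integer coordinate, the $r$-th. Its fractional part is in $\{0.1,0.2,0.3\}$ for $\Phi_r$ and in $\{0.5,0.6,0.7\}$ for $\Psi_r$. In particular, the supports are disjoint.

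*Property 1.* Every factor has total mass zero, so every orthant with apex $z$ has measure $\pm\varphi(A_z)$. Moreover,
$$\Phi_r(A_z)=F_G(z_r)\prod_{r'\ne r}1[0\le z_{r'}<Q+1],$$
$$\Psi_r(A_z)=F_H(z_r)\prod_{r'\ne r}1[s^2+1\le z_{r'}<s^2+2].$$

Suppose that $\Psi_r(A_z)\ne0$. Then $F_G$ vanishes at every coordinate of $z$, and $\Psi_{3-r}(A_z)=0$, so $|\varphi(A_z)|=d$. All coordinates of $z$ except the $r$-th exceed $s^2$. Whether $\iota(i,j,l)$ lies in the orthant therefore depends only on its $r$-th coordinate, and the preimage is a union of parallel lines.

Suppose instead that both $\Psi$ terms vanish. Then $|\varphi(A_z)|\le d$, with equality only if every $z_r$ lies in $G+[0,0.2)$. Such a threshold never separates two of the values $is+1,\dots,is+q$, for any $i\in[q]$. The preimage is then a union of lines $(i,j,\cdot)$.

*Pinned ranges.* For $z\in G^d$, the orthant $A_z$ is pinned, with $A'=A_{z+0.1\cdot\mathbf 1}$. The two orthants have measures $d$ and $-d$. A site in their difference has a coordinate with fractional part $0.2$, so it is an atom of some $\Phi_r$. Its other coordinates are less than $Q+1$ and hence are $0$. Its weight is therefore $-2$.

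Next, let $r\in\{1,2\}$, let $z_r\in H$, and let all other coordinates of $z$ equal $s^2+1$. Then $A_z$ is pinned, with $A'$ obtained by raising $z_r$ by $0.1$. The measures are again $d$ and $-d$, and the only site in the difference is an atom of $\Psi_r$ whose weight in $\varphi$ is $-2d$.

*Property 2.* Call $\prod_r(g_r,g_r']$ a *grid box* if all its endpoints belong to $G$. By inclusion-exclusion, the sites in a grid box form a measured set. A grid box does not contain $p$. It also contains no atom of any $\Phi_r$, since such an atom has a coordinate in $\{0,Q+1\}$.

All coordinates of the square sites and of the atoms of $\Psi_1,\Psi_2$ are at most $N$. Hence each nonempty set in property 2 is exactly the set of sites in a grid box within $(\nu N+0.1,(\nu+1)N+0.1]^d$.

*Property 3.* The image of a line $(i,j,\cdot)$ is the set of sites in the grid box
$$(is+0.1,\,is+s+0.1]\times(js+0.1,\,js+s+0.1]\times(0.1,\,s+0.1]^{d-2}.$$
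For these lines, take $Y=Y'=\emptyset$.

The image of any other line $\ell$ consists of the square sites with $x_r=t$, where $r\in\{1,2\}$, $0<t<s^2$, and $s$ does not divide $t$. Let $Y'$ be the support of $\Psi_r$. It is the set of sites in the grid box with $r$-th side $(0.1,s^2+0.1]$ and all other sides $(s^2+0.1,N+0.1]$. Thus $Y'$ is measured, and $\varphi^+(Y')=O(s^2)=O(N)$.

The region
$$\{x:\ t-0.5<x_r\le t+0.5,\ \ x_{r'}\le s^2+1\text{ for all }r'\ne r\}$$
is the difference of two nested pinned orthants. It contains no atom of $\Phi_r$, because $s$ does not divide $t$. The condition on $x_r$ also excludes $p$, the barrier, the atoms of the other $\Phi_{r'}$, and the atoms of $\Psi_{3-r}$. Its sites are therefore $\iota(\ell)\cup Y$ for some $Y\subseteq Y'$. ∎

### 5.4 The Gap in Explanation Size

We first show that a completion gives a small explanation, whatever $P$ is.

**Lemma 6.** *If a completion exists, then there is a qualified subset of size at most $N$.*

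*Proof.* Let $C$ be a completion. Remove the images of the allowed triples outside $C$. Let $h\le N$ be their number and $K$ the remaining set. The barrier cancels in $K-R$, and $K-R$ has total mass $-h$. Hence $K-R=\iota(C)-\iota(C_0)+B\varphi-h\delta_p$, and
$$K-\frac{m-h}mR=\big[\iota(C)-\iota(C_0)+B\varphi\big]+h\Big(\frac Rm-\delta_p\Big).$$

Let $A$ be a range. If $|\varphi(A)|=a$, then $\iota^{-1}(A)$ is a union of parallel lines, on which the Latin squares $C$ and $C_0$ have equal counts. The bracket then has absolute value $aB$ on $A$. Otherwise, its absolute value is at most $q^2+(a-1)B\le aB$.

Only $O(N^7B)$ reference points differ from $p$. The last term is therefore $O(N^8/B)=O(1/N)$ on every range. On the other hand, (3) and the monotonicity of $\tau$ give
$$\Lambda(m-h)\ge(1-h/m)\Lambda(m)\ge aB+\theta-O(N/B).$$
Since $\theta$ is a positive constant and $N$ is large, (1) holds. ∎

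Next, we show that every passing set has nearly the prescribed count on each measured set. Let $R_0$ be the part of $R$ that comes from the square and the barrier.

**Lemma 7.** *Let $K$ pass, with $|K|=(1-\eta)m$. Every measured set $X$ that does not contain $p$ satisfies*
$$\big|K(X)-(1-\eta)\big(R_0(X)+B\varphi^+(X)\big)\big|\le\tfrac18+2^daB\eta.$$

*Proof.* Let $\mu=K-(1-\eta)R$. By (1) and (3), $|\mu(A)|\le aB+2\theta$ for every range $A$.

Let $A$ be pinned. Then $A'\setminus A$ contains no test point and exactly $2aB$ reference points. Hence
$$\mu(A)=\mu(A')+2(1-\eta)aB\ge2(1-\eta)aB-aB-2\theta.$$
Together with the upper bound on $\mu(A)$ and $\varphi(A)=a$, this gives
$$|\mu(A)-(1-\eta)B\varphi(A)|\le2\theta+aB\eta.$$
Away from $p$, the measure $\mu-(1-\eta)B\varphi$ equals $K-(1-\eta)(R_0+B\varphi^+)$. Summing over the at most $2^d$ pinned ranges that represent $X$ proves the claim, because $2^{d+1}\theta=\frac18$. ∎

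The next lemma separates two cases. When $\eta$ is tiny, the counts on the square are exact. When $\eta$ is larger, the barrier takes effect.

**Lemma 8.** *Let $K$ pass, with $|K|=(1-\eta)m$.*

1. *If $\eta\le1/(N^2B)$, then the triples whose images lie in $K$ form a completion.*
2. *If $\eta>1/(N^2B)$ and $P$ is $(\varepsilon,\xi)$-rigid with $0<\varepsilon\le\frac12$, then*
$$\eta\ge\frac{\xi-|P|/N-1/8}{2^daB}.$$

*Proof.* (Part 1) Fix a line $\ell$, and take $Y\subseteq Y'$ from Lemma 5. Let $X$ be $Y'$ or $\iota(\ell)\cup Y$. In both cases, $R_0(X)+B\varphi^+(X)=O(NB)$, so Lemma 7 gives
$$|K(X)-R_0(X)-B\varphi^+(X)|\le\tfrac18+O(1/N)<1.$$
The left side is an integer, so it is zero.

For $X=Y'$, this says that no test point on $Y'$ has been removed. In particular, $K(Y)=B\varphi^+(Y)$. For $X=\iota(\ell)\cup Y$, it then says that $K(\iota(\ell))=R_0(\iota(\ell))=1$. The remaining triples are allowed and meet every line exactly once.

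(Part 2) Taking $u=0$ in Definition 3 shows that $\xi\le N$. The claim is therefore immediate if $\eta>N/B$.

Otherwise, consider the numbers $\eta M_\nu=\nu\,\eta B/N^2$. They are the successive multiples of a step of size at most $1/N$, and the last of them exceeds $1$. Hence some $\nu$ satisfies $|\eta M_\nu-\varepsilon|\le1/N$.

For $v\in P$, let $u_v$ be the number of removed copies of $v+\nu N\mathbf 1$. At that site, $K-(1-\eta)R_0$ has weight
$$M_\nu-u_v-(1-\eta)M_\nu=\eta M_\nu-u_v.$$
Let $A$ be the range that rigidity provides for $u$. By Lemma 5, Lemma 7 applies to $(P\cap A)+\nu N\mathbf 1$, and it gives
$$\xi-\frac{|P|}N\le\Big|\sum_{v\in P\cap A}(\eta M_\nu-u_v)\Big|\le\frac18+2^daB\eta.$$
Rearranging proves the claim. ∎

**Theorem 2.** *Consider the marginal test with $d\ge3$ or the orthant test with $d\ge2$. For every $0<\beta<\frac12$, there is $\rho>0$ such that, for failed tests with $n=m$, it is NP-hard to distinguish*
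$$k\le m^\beta\qquad\text{from}\qquad k\ge\rho\sqrt m\,\log^\gamma m.$$
*The reduction is deterministic for the marginal test. For the orthant test, it is randomized with one-sided error.*

*Proof.* Choose $b\ge\max(9,1/\beta)$, and build the instance with $P$ from Lemma 3 or Lemma 4. Some cell is empty, so the set of all allowed triples is not a Latin square. Part 1 of Lemma 8 with $\eta=0$ then shows that $T$ fails the test.

(Completeness) If a completion exists, Lemma 6 gives $k\le N\le B^\beta\le m^\beta$, for every outcome of the sampling.

(Soundness) Suppose that no completion exists. The set $P$ is rigid with $\xi=\Omega(\log^\gamma N)$, always in the marginal case and with probability $1-o(1)$ in the orthant case. Every passing set falls under part 2 of Lemma 8, so
$$k\ge\frac{(\xi-2)\,m}{2^daB}.$$
By (3), $m/B=\Theta(\sqrt m)$ and $\log m=\Theta(b\log N)$. This gives the stated bound. ∎

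Proposition 1 and Theorems 1 and 2 establish Table 1. The same construction determines the exponent of the best approximation ratio, and this lower bound needs neither randomness nor Fact 2.

**Corollary 1.** *For the tests of Theorem 2 with $n=m$, Algorithm 1 approximates $k$ within a factor $m^{1/2+o(1)}$. For every $\beta>0$, approximating $k$ within a factor $m^{1/2-\beta}$ is NP-hard under deterministic reductions.*

*Proof.* The first claim follows from Theorem 1 and $k\ge1$. For the second, let $P$ be a single point, which is $(\frac12,\frac12)$-rigid, and take $b\ge\max(9,2/\beta)$. Lemmas 6 and 8 give $k\le m^{\beta/2}$ if a completion exists, and $k=\Omega(\sqrt m)$ otherwise. ∎

## 6 Conclusions

Exact explanations remain tractable for the marginal KS test on two features. With three features, or with the joint distribution of two, the optimal polynomial-time error on equal samples is $\sqrt m$ times the worst-case discrepancy of the ranges. This error can be attained while reversing the test and respecting the user's preference list.

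Three questions remain open. Our hard instances contain repeated points, as the multiset model of [7] permits, and we have not treated data without ties. The statistic of Fasano and Franceschini [8] places apexes only at data points, so its ranges change as points are removed, and our theorems do not cover it. Finally, Algorithm 1 solves large linear programs, and a method with the same guarantee at a cost close to that of MOCHE would be useful in practice.
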